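# MINIMAX LIMITS OF RANDOM PERTURBATION BOUNDS UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, how accurately any estimator can recover the norm and the first singular vector of an $N\times N$ matrix $A$ from $A+E$. Here $A$ has bounded rank and norm of order $\sigma\ge C\sqrt N$. The noise $E$ has $2\ell$-wise independent standard Gaussian entries and norm at most $3\sqrt N$ with high probability; its law is otherwise unknown. For fixed $\ell$, the minimax error for the norm has order $1+\sigma(\sqrt N/\sigma)^{\ell+1}$. In particular, for pairwise independent noise, no estimator improves on the quadratic bounds of O'Rourke, Vu and Wang.

## 1. INTRODUCTION

Suppose that a low rank matrix $A$ is seen only through a noisy copy $\tilde A=A+E$. By Weyl's inequality, the relative error in the spectral norm is at most $\|E\|/\|A\|$. O'Rourke, Vu and Wang [9], building on [10], showed that for random $E$ this ratio can essentially be squared, and applied this to matrix sparsification and completion. Their general inequality [9, Theorem 13] needs only a bound on $\|E\|$ and a bound on the compression of $E$ to the singular subspaces of $A$. The second bound follows from Chebyshev's inequality, so pairwise independence is enough for it.

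When more is known about $E$, the quadratic terms need not be an obstacle. For independent standard Gaussian entries, the quadratic term in $\|\tilde A\|$ is a predictable bias [2], which can be subtracted, and the quadratic term in the subspace bound disappears [11]. For independent entries with unequal variances, Liu, Wang and Wang [5] exhibit a second order bias in the eigenvectors and discuss how to correct it.

These results, like the refined bounds of Tran and Vu [12], concern the spectral decomposition of $\tilde A$. They do not decide whether the quadratic terms can reflect a loss of information. The minimax lower bounds that we know of, such as those of Cai and Zhang [3], do not contain these terms.

We prove that the information can be lost, even when every entry of $E$ is exactly standard Gaussian. Under pairwise independence, every term in the bounds of [9] for the norm and the first singular vector is necessary for every estimator. Under $2\ell$-wise independence, the square is replaced by the power $\ell+1$, and this is again optimal.

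**Remark 1.** We treat square matrices, fixed rank, and a fixed even degree of independence. As in [9, Theorem 13], the law of $E$ may depend on $A$. The new lower bounds use dependent entries, so they make no claim about the fully independent sparsification scheme of [9].

Section 2 states the results. The lower bounds, which are our main contribution, are proved in Section 3. Section 4 supplies the matching upper bounds.

### 1.1. Notation

The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $\delta_j=\sigma_j-\sigma_{j+1}$. Its first left singular vector is $u_1$, and $U_j$ is the span of its first $j$ left singular vectors. A tilde marks the same objects for $\tilde A$.

A *frame* is a matrix with $r$ orthonormal columns. The $N\times N$ matrix $G$ has independent $N(0,1)$ entries, and $\gamma$ is its law. The moments of the semicircle law on $[-2,2]$ are denoted by $\mu_i$. We write
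$$\hat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad P=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Unless stated otherwise, constants depend only on $\ell$ and $r$.

## 2. NEW RESULTS

For an integer $\ell\ge1$, let $\mathcal N_\ell$ be the set of laws of $N\times N$ matrices $E$ such that any $2\ell$ entries are independent $N(0,1)$ variables and
$$\mathbb P(\|E\|>3\sqrt N)\le 1/N.$$
This set contains $\gamma$. Let $\mathcal A(\sigma)$ be the set of $N\times N$ matrices of rank at most $r$ with $\sigma/2\le\|A\|\le2\sigma$. Let $\mathcal A(\sigma,\delta)$ consist of those which also satisfy $\delta_1\ge\delta$. Put
$$\varepsilon:=\sqrt N/\sigma .$$
For noise in $\mathcal N_1$ and small $\varepsilon$, [9, Theorem 13] gives, with any fixed probability less than one,
$$\big|\|\tilde A\|-\|A\|\big|=O(1+\sigma\varepsilon^2),\qquad \sin\angle(\tilde u_1,u_1)=O\Big(\varepsilon+\frac{1+\sigma\varepsilon^2}{\delta}\Big).\tag{1}$$

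**Question 2.** Can some other function of $\tilde A$ beat (1)? How much does additional independence help?

The *minimax error* over a class of matrices is the infimum of all $x$ with the following property. Some estimator, given $\tilde A$, has error at most $x$ with probability at least $3/4$, for every $A$ in the class and every noise law in $\mathcal N_\ell$. Estimators may be randomized and may depend on $\ell,r,\sigma,\delta$.

**Theorem 3.** *Fix $\ell,r\ge1$. There is a constant $C$ such that, for $N\ge C$ and $\sigma\ge C\sqrt N$, the minimax error for $\|A\|$ over $\mathcal A(\sigma)$ is*
$$\Theta\big(1+\sigma\varepsilon^{\ell+1}\big).$$

**Theorem 4.** *Fix $\ell\ge1$ and $r\ge2$. There is a constant $C$ such that, for $N\ge C$, $\sigma\ge C\sqrt N$ and $0<\delta\le\sigma$, the minimax error for $u_1$ over $\mathcal A(\sigma,\delta)$, measured by the sine of the angle, is*
$$\Theta\Big(\min\Big\{1,\ \varepsilon+\frac{1+\sigma\varepsilon^{\ell+1}}{\delta}\Big\}\Big).$$

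For $\ell=1$ these are the rates in (1). For larger $\ell$, each two additional degrees of independence gain one factor of $\varepsilon$, until the rate for fully independent noise is reached. For example, let $\sigma=N^{0.6}$. The optimal errors for $\|A\|$ under $2$-, $4$-, $6$-, $8$- and $10$-wise independence have orders $N^{0.4},N^{0.3},N^{0.2},N^{0.1}$ and $1$. For an odd degree of independence, our results only place the error between two consecutive rates.

## 3. PROOFS OF THE LOWER BOUNDS

### 3.1. The intuition

Put $\Delta:=\sigma\varepsilon^{\ell+1}$. In the expansion of $\|\sigma uv^T+E\|$, the term of order $i$ involves sums over walks of length $i$, such as $u^TEE^TEv/\sigma^2$. Under $2\ell$-wise independence these sums have controlled variance for $i\le\ell$. For $i=\ell+1$, only the mean is fixed. That term may therefore move by a multiple of $\Delta$, provided that the sign of the move is random.

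This would mislead the estimator $\|\tilde A\|$, but another estimator might detect the move. To exclude this, we work backwards from the observation. We start with $A'+G$ and decompose *the same matrix* as $A+E$. The singular vectors of $A$ are obtained by tilting those of $A'$ in directions built from powers of $G$. We choose the tilt so that the walk sums of $E$ have prescribed values, and this forces the spectral parameters of $A$ and $A'$ apart. Two small changes of measure then make the entries of $E$ exactly $2\ell$-wise independent Gaussians.

### 3.2. The target moments

In this section and in Appendices A and B, we take $r\in\{1,2\}$ and $k=2\ell$. The integer $D\ge\ell+1$ depends only on $\ell$ and is specified in Appendix B. Let $H=(1)$ if $r=1$, and $H=P$ if $r=2$.

Given frames $U,V$, set $W=\operatorname{diag}(U,V)$ and
$$m_i(X)=W^T(\hat X/\sqrt N)^iW .$$
This symmetric matrix is block diagonal for even $i$ and block off-diagonal for odd $i$. We use two kinds of statistics.

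- The *path statistics* of weight $i\ge1$ are the entries of $\sqrt N\,m_i$ in those blocks, on or above the diagonal.
- For even $i\ge2$, the *cycle statistic* of weight $i$ is $\operatorname{tr}(\hat X/\sqrt N)^i$.

Let $z(X)$ list all statistics of weight at most $D$, each centered by its mean under $\gamma$. Let $\Phi(z)$ list all monomials in $z$ of total weight at most $D$, including $1$. The law of $z(G)$ does not depend on the frames. *Invariant* will mean invariant under all maps $X\mapsto O_1XO_2^T$ with $O_1,O_2$ orthogonal, $O_1U=U$ and $O_2V=V$.

**Lemma 5.** *Every invariant polynomial of degree at most $D$ is a linear function of $\Phi(z)$. As $N\to\infty$, $z(G)$ converges, with all moments, to a nondegenerate Gaussian vector. For each fixed $i$, the matrix $\sqrt N(m_i(G)-\mu_iI)$ has bounded moments of every order.*

Define a homogeneous polynomial of degree $\ell+1$ and a linear functional on polynomials by
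$$Z(X)=N\operatorname{tr}\big[(P^{\ell+1}\otimes H)\,m_{\ell+1}(X)\big],\qquad \Lambda_\tau(p)=\mathbb E\big[(e^{\tau Z(\partial)}p)(G)\big].$$
Here $Z(\partial)$ is obtained by replacing each variable with its partial derivative, so the exponential series terminates. The functional $\Lambda_\tau$ is invariant, and $\Lambda_\tau(1)=1$.

**Lemma 6.** *Let $|\tau|\le1$.*

(a) *For $i\le D$ we have $\Lambda_\tau(m_i)-\mathbb Em_i(G)=P^i\otimes T_i$, where $T_i$ is symmetric and $\|T_i\|\le C|\tau|$. Moreover, $T_i=0$ for $i\le\ell$, and $T_{\ell+1}=\kappa_0\tau H$ with $c\le\kappa_0\le C$.*

(b) *The cycle coordinates of $\Lambda_\tau(z)$ are $O(|\tau|)$.*

(c) *$\Lambda_\tau\big(\Phi(z-\Lambda_\tau z)\big)=\mathbb E\Phi(z(G))+O(|\tau|)$.*

Both lemmas are proved in Appendix A.

Call a random matrix $E$ a *$\tau$-noise for $(U,V)$* if:

- its law is invariant;
- $\|E\|\le3\sqrt N$ and $\big|\|E\|_F^2-N^2\big|\le2N^{3/2}$ almost surely;
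- $\mathbb Ep(E)=\Lambda_\tau(p)$ for every polynomial $p$ of degree at most $D$.

Let $w_i=1+\sqrt N\,\|W^Te_i\|$ for $1\le i\le2N$. Call $(U,V)$ *flat* if $\max_iw_i\le N^{1/8}$ and $\sum_iw_i^{4D}\le C_*N$. For uniformly random frames, all moments of $w_i$ are bounded. We fix $C_*$ so that such frames are flat with probability at least $0.99$ for large $N$.

**Lemma 7.** *Let $0<\tau\le1$ and let $(U,V)$ be flat. The equal mixture of a $\tau$-noise and a $(-\tau)$-noise is within $C\tau^2+o(1)$, in total variation, of a law in $\mathcal N_\ell$. The $o(1)$ term is uniform.*

The proof is in Appendix B.

### 3.3. Two decompositions of one matrix

**Proposition 8.** *Fix a sufficiently small $\tau\ne0$. Let $\varepsilon\le c$ and $N\ge N_0(\tau)$, and let $\Sigma$ be an $r\times r$ diagonal matrix with entries in $[\sigma,3\sigma/2]$. There is a deterministic symmetric matrix $\Sigma_\tau$, with $\|\Sigma_\tau-\Sigma\|\le\sqrt N$, which has the following properties.*

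(a) *For each eigenvalue $s$ of $\Sigma_\tau$ with unit eigenvector $\alpha$, there are $\kappa\in[c,C]$ and a unit vector $\beta$ such that*
$$\|\beta-\alpha\|\le C\varepsilon,\qquad\|(\Sigma+\kappa\tau\Delta H-s)\beta\|\le C\varepsilon\Delta.\tag{2}$$

(b) *For any frames $U,V$, there are a $\tau$-noise $E_\tau$, a random matrix $G_\tau$, and random orthogonal matrices $O_1,O_2$ such that*
$$O_1(U\Sigma V^T+E_\tau)O_2^T=U\Sigma_\tau V^T+G_\tau,\qquad\|O_1U-U\|\le\varepsilon.\tag{3}$$
*The law of $G_\tau$ is within $C|\tau|$ of $\gamma$ in total variation.*

*Proof.* **Step 1: tilting the frames.** Put $B=\Sigma/\sigma$ and $L=3D$. Let $q_0=1$, $q_1=x$ and $q_{j+1}=xq_j-q_{j-1}$. Let $K=(K_0,\dots,K_{D-1})$ be small symmetric $r\times r$ matrices. For a square matrix $\Gamma$ of any size, with frames $U,V$, define
$$Y=-\tfrac12(I-WW^T)\sum_{j=1}^{D-1}q_j(\hat\Gamma)\,W\,(P^j\otimes K_jB^{-1}),\qquad W'=(W+\varepsilon Y)(I+\varepsilon^2Y^TY)^{-1/2}.$$
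The polynomial $q_j$ has the parity of $j$, so $Y$ is block diagonal. Also $W^TY=0$. Hence $W'=\operatorname{diag}(U',V')$ for frames $U',V'$. Define $\Gamma'$ by
$$U'(B/\varepsilon)V'^T+\Gamma'=U(B/\varepsilon+K_0)V^T+\Gamma.\tag{4}$$

Write $m=(W^T\hat\Gamma^iW)_{i\le L}$ and $\mu=(\mu_iI)_{i\le L}$. For $m$ near $\mu$, we have
$$(W'-W)/\varepsilon=\sum_{j<D}\hat\Gamma^jWc_j,$$
where the $2r\times2r$ matrices $c_j$ are smooth functions of $(K,\varepsilon,B,m)$ which vanish at $K=0$. Smoothness holds also at $\varepsilon=0$, where the sum equals $Y$. Consequently, $\hat\Gamma'-\hat\Gamma$ is a sum of terms $\hat\Gamma^aWc_{ab}W^T\hat\Gamma^b$ with $a,b<D$ and coefficients of the same kind. Expanding powers, we see that for $i\le D$ the quantities
$$F_i(K,m):=W'^T\hat\Gamma'^{\,i}W'-W^T\hat\Gamma^iW\qquad\text{and}\qquad\operatorname{tr}\hat\Gamma'^{\,i}-\operatorname{tr}\hat\Gamma^i\tag{5}$$
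are smooth functions of $(K,\varepsilon,B,m)$. These functions vanish at $K=0$ and do not depend on the size of $\Gamma$.

**Step 2: choosing $K$.** We choose $K$ in a deterministic model of bounded size. Let $J$ be the adjacency matrix of the path with vertices $e_0,\dots,e_L$, and take
$$\Gamma=J\otimes I_r,\qquad U=V=e_0\otimes I_r.$$
Then $m=\mu$ and $q_j(J)e_0=e_j$. It follows that $U'=V'$, that $\Gamma'$ is symmetric, and that
$$F_i(K,\mu)=P^i\otimes(U'^T\Gamma'^{\,i}U'-\mu_iI).$$
At $\varepsilon=0$ we have $U'=U$ and
$$\Gamma'=J\otimes I+\tfrac12\sum_{j=0}^{D-1}(e_je_0^T+e_0e_j^T)\otimes K_j .$$
In the linear part of $U^T\Gamma'^{\,i}U$, the coefficient of $K_j$ is
$$\sum_{a+b=i-1}(e_0^TJ^ae_j)(e_0^TJ^be_0).$$
This is $0$ for $j\ge i$ and $1$ for $j=i-1$. The derivative of $K\mapsto(U'^T\Gamma'^{\,i}U')_{1\le i\le D}$ at $K=0$, $\varepsilon=0$ is therefore invertible.

The inverse function theorem applies uniformly for small $\varepsilon$ and for $B$ in its compact range. It gives $K=O(|\tau|)$ such that
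$$U'^T\Gamma'^{\,i}U'=\mu_iI+T_i\qquad(1\le i\le D),\tag{6}$$
with $T_i$ as in Lemma 6. Fix this $K$, and set $\Sigma_\tau=\Sigma+\sqrt NK_0$.

**Step 3: proof of (a).** We remain in the model. Put $t=s/\sqrt N=\Theta(1/\varepsilon)$. Let $\lambda$ be the top eigenvalue of $J+te_0e_0^T$, and let $f$ be its positive unit eigenvector. Then
$$|\lambda-t|\le2,\qquad f=e_0+O(\varepsilon),\qquad e_0^T(\lambda-J)^{-1}e_0=1/t.$$
The vector $f\otimes\alpha$ is an eigenvector of the right side of (4), with eigenvalue $\lambda$. Put $\beta=U'^T(f\otimes\alpha)=\alpha+O(\varepsilon)$. The left side of (4) gives
$$\beta=R(B/\varepsilon)\beta,\qquad R:=U'^T(\lambda-\Gamma')^{-1}U'.$$
Since $\|\Gamma'\|\le3$, the Neumann series and (6) give
$$R=t^{-1}I+\lambda^{-\ell-2}T_{\ell+1}+O(\varepsilon^{\ell+3}).$$
Hence
$$(B/\varepsilon)\beta=R^{-1}\beta=\big(t-t^2\lambda^{-\ell-2}\kappa_0\tau H\big)\beta+O(\varepsilon^{\ell+1}).$$
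Multiply by $\sqrt N$ and normalize $\beta$. As $\Delta=\sqrt N\varepsilon^\ell$, this proves (2).

**Step 4: proof of (b).** Now apply Step 1 to $\Gamma=G/\sqrt N$, with the same $K$. Let $\Omega$ be the event that
$$\|G\|\le2.5\sqrt N,\qquad\big|\|G\|_F^2-N^2\big|\le N^{3/2},\qquad\|m-\mu\|\le N^{-1/4}.$$
It has probability $1-o(1)$. Write $\mathbb E_\Omega$ for expectation conditioned on it.

On $\Omega$, the matrix $E'=\sqrt N\,\Gamma'$ differs from $G$ by a matrix of rank at most $2r$ and norm $O(|\tau|\sqrt N)$. Thus $E'$ satisfies both norm conditions of a $\tau$-noise. Also $\|U'-U\|\le\varepsilon$.

Let $z'$ be the centered statistics of $E'$ with respect to $(U',V')$, and put $y=z'-\Lambda_\tau z$. We have $F_i(0,\cdot)=0$ and $F_i(K,\mu)=P^i\otimes T_i$. Therefore
$$\|F_i(K,m)-P^i\otimes T_i\|\le C|\tau|\,\|m-\mu\|.$$
This controls the path coordinates of $y-z(G)$. The cycle coordinates are controlled by (5) and Lemma 6(b). We obtain
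$$\|y-z(G)\|\le C|\tau|\big(1+\sqrt N\|m-\mu\|\big).$$
By Lemma 5, $\mathbb E_\Omega\|\Phi(y)-\Phi(z(G))\|\le C|\tau|$.

Distinct monomials of a nondegenerate Gaussian vector are linearly independent in $L^1$. So, for small $\tau$ and large $N$,
$$\mathbb E_\Omega|\langle\theta,\Phi(y)\rangle|\ge c\|\theta\|\qquad\text{for all }\theta.$$
By Lemma 6(c), the vector
$$b:=\Lambda_\tau\big(\Phi(z-\Lambda_\tau z)\big)-\mathbb E_\Omega\Phi(y)$$
has norm $O(|\tau|)$. Hence $\langle\theta,\Phi(y)\rangle\mapsto\langle\theta,b\rangle$ is a well defined functional of norm $O(|\tau|)$ on a subspace of $L^1$. By the Hahn–Banach theorem, there is a function $h$ of $G$ with $\|h\|_\infty\le C|\tau|$ and $\mathbb E_\Omega[h\Phi(y)]=b$. The constant monomial gives $\mathbb E_\Omega h=0$.

Let $G_\tau$ have density $1+h$ with respect to $\gamma(\cdot\mid\Omega)$, and form $U',V',E'$ from $G_\tau$. The law of $G_\tau$ is within $C|\tau|$ of $\gamma$. Every polynomial in $z'$ of weight at most $D$ now has the mean prescribed by $\Lambda_\tau$.

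Given $G_\tau$, choose $O_1,O_2$ independently and uniformly subject to $O_1U=U'$ and $O_2V=V'$. Set $E_\tau=O_1^TE'O_2$. Then (4) gives (3), the law of $E_\tau$ is invariant, and $z(E_\tau)=z'$. By Lemma 5, $\mathbb Ep(E_\tau)=\Lambda_\tau(p)$ for invariant $p$ of degree at most $D$. Both sides are unchanged when $p$ is averaged over the invariance group, so the identity holds for all $p$ of degree at most $D$. ∎

### 3.4. The lower bounds in Theorem 3 and Theorem 4

Suppose that an estimator has error at most $x$ with probability at least $3/4$ throughout the class. Fix $\tau>0$ so small that, for large $N$, the total variation errors in Lemma 7 and Proposition 8 are at most $0.01$. We take $\varepsilon$ small compared with $\tau$.

Choose a uniform sign $\xi$ and apply Proposition 8 with parameter $\xi\tau$. Let $\Theta_1,\Theta_2$ be Haar orthogonal matrices, independent of each other and of everything else. Put $\Theta_i'=\Theta_iO_i^T$ and
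$$A=\Theta_1U\Sigma V^T\Theta_2^T,\qquad A'=\Theta_1'U\Sigma_{\xi\tau}V^T\Theta_2'^T.$$
By (3),
$$A+\Theta_1E_{\xi\tau}\Theta_2^T=A'+\Theta_1'G_{\xi\tau}\Theta_2'^T.\tag{7}$$
Run the estimator on this matrix, and suppose that $A$ and $A'$ lie in the class.

Condition first on $(\Theta_1,\Theta_2)$. If $(\Theta_1U,\Theta_2V)$ is flat, then Lemma 7 applies to the noise on the left of (7). So the estimator has error at most $x$ for $A$ with probability at least $0.73$.

The pair $(\Theta_1',\Theta_2')$ is independent of $(\xi,G_{\xi\tau})$. Given this pair and $\xi$, the noise on the right of (7) is within $0.01$ of $\gamma$. So the estimator has error at most $x$ for $A'$ with probability at least $0.74$.

These two events intersect. Thus the parameters of $A$ and $A'$ are within $2x$ of each other with positive probability.

*The norm.* Take $r=1$ and $\Sigma=(\sigma)$. Both matrices lie in $\mathcal A(\sigma)$, and (2) shows that their norms differ by at least $c\tau\Delta$. Hence $x\ge c\Delta$.

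Two translates of $\gamma$ at Frobenius distance $a$ are within $a/2$ in total variation. Comparing $\sigma uv^T$ with $(\sigma+\frac12)uv^T$ therefore gives $x\ge1/4$. This proves the lower bound in Theorem 3.

*The singular vector.* Two of the terms follow from standard arguments [13] with $E=G$.

First, rotate the core $\operatorname{diag}(\sigma+\delta,\sigma)$ on both sides through an angle with sine $\min\{1,1/(4\delta)\}$. This changes it by at most $\sqrt2/4$ in Frobenius norm, so $x\ge c\min\{1,1/\delta\}$.

Second, for small $\rho$ there are $e^{cN}$ unit vectors $u$ with pairwise distances at most $2\rho$ and pairwise sines at least $\rho/4$. The laws of $\sigma uv^T+G$ have pairwise Kullback–Leibler divergences at most $2\sigma^2\rho^2$. Fano's inequality, with $\rho$ a small multiple of $\varepsilon$, gives $x\ge c\varepsilon$.

It remains to prove $x\ge c\min\{1,\Delta/\delta\}$. We may assume $\delta\le\sigma/4$, since otherwise $\Delta/\delta\le4\varepsilon$. Take $r=2$. By (2), $\|(\Sigma-s)\beta\|\le C_1\Delta$ for a constant $C_1$. Set
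$$d=\max\{2\delta,10C_1\Delta\}\le\sigma/2,\qquad\Sigma=\operatorname{diag}(\sigma+d,\sigma).$$
Each eigenvalue of $\Sigma_{\xi\tau}$ is within $d/10$ of a diagonal entry of $\Sigma$, and the other coordinate of the associated $\beta$ has modulus at most $1/9$. The two vectors $\beta$ are orthogonal up to $O(\varepsilon)$, so they belong to different diagonal entries. Hence the gap of $A'$ is at least $0.8d$, and $A,A'\in\mathcal A(\sigma,\delta)$.

For the top eigenvalue, the second coordinate of (2) reads
$$|(\sigma-s)\beta_2+\xi\kappa\tau\Delta\beta_1|\le C\varepsilon\Delta .$$
Thus $|\beta_2|\ge c\tau\Delta/d$. The first singular vector of $A'$ is $\Theta_1'U\alpha$. That of $A$ is the first column of $\Theta_1'O_1U$, which is within $\varepsilon$ of the first column of $\Theta_1'U$. Consequently,
$$2x\ge c\min\{1,\Delta/\delta\}-C\varepsilon .$$
Together with $x\ge c\varepsilon$, this proves the lower bound in Theorem 4. ∎

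## 4. MATCHING PERTURBATION INEQUALITIES

The upper bounds follow from the standard resolvent method for outliers [2, 11], with the expansion stopped at order $\ell$. For $\lambda\ge2\sqrt N$, put
$$\vartheta(\lambda)=\tfrac12\big(\lambda+\sqrt{\lambda^2-4N}\big).$$

**Theorem 9.** *Let $A$ be an $N\times N$ matrix of rank $r$. Let $E$ have $2\ell$-wise independent entries with mean $0$, variance $1$ and $2\ell$-th moment at most $K_*$. Let $M\ge2\sqrt N$ and $\eta>0$. With probability at least $1-\eta-\mathbb P(\|E\|>M)$, every $j$ with $\sigma_j\ge3M$ satisfies*
$$|\vartheta(\tilde\sigma_j)-\sigma_j|\le C\omega_j,\qquad\sin\angle(\tilde U_j,U_j)\le C\sqrt j\Big(\frac{\omega_j}{\delta_j}+\frac M{\sigma_j}\Big).$$
*Here $\omega_j=r/\sqrt\eta+M^{\ell+1}/\sigma_j^\ell$, and $C$ depends only on $\ell$ and $K_*$.*

Take $M=3\sqrt N$ and $\eta=1/8$. The estimators $\vartheta(\|\tilde A\|)$ and $\tilde u_1$ then give the upper bounds in Theorems 3 and 4. The following moment estimate is proved in Appendix C.

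**Lemma 10.** *For $E$ as in Theorem 9, unit vectors $x,y$, and $1\le i\le\ell$,*
$$\mathbb E\big|x^T\hat E^iy-N^{i/2}\mu_i\langle x,y\rangle\big|^2\le CN^{i-1}.$$

*Proof of Theorem 9.* Write $A=U\Sigma V^T$, so that $\hat A=W\hat\Sigma W^T$. By Lemma 10, with the stated probability, $\|E\|\le M$ and
$$\|W^T\hat E^iW-N^{i/2}\mu_iI\|\le Cr\eta^{-1/2}M^{i-1}\qquad(1\le i\le\ell).$$
Let $\lambda\ge\max\{2M,2\sigma_j/3\}$. By Weyl's inequality, this range contains $\tilde\sigma_1,\dots,\tilde\sigma_j$.

Compare the Neumann series of $R(\lambda)=W^T(\lambda-\hat E)^{-1}W$ with
$$1/\vartheta(\lambda)=\sum_{i\ge0}N^{i/2}\mu_i\lambda^{-i-1}.$$
For $i>\ell$ the coefficients differ by at most $2M^i$. Hence $\|R(\lambda)-I/\vartheta(\lambda)\|\le C\omega_j/\lambda^2$. Since $R(\lambda)\succeq(\lambda+M)^{-1}I$, we get
$$\|R(\lambda)^{-1}-\vartheta(\lambda)I\|\le C\omega_j.\tag{8}$$

By Sylvester's law of inertia, the number of eigenvalues of $\hat A+\hat E$ greater than $\lambda$ equals the number of positive eigenvalues of $\hat\Sigma-R(\lambda)^{-1}$. The same holds with weak inequalities. So at $\lambda=\tilde\sigma_j$, the $j$-th largest eigenvalue of the latter matrix is zero. Now (8) gives the first claim.

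For the second claim we may assume $\delta_j\ge4C\omega_j$. Let $\mathbf x$ be a unit eigenvector of $\hat A+\hat E$ with eigenvalue $\lambda=\tilde\sigma_i$, where $i\le j$. The eigenvector equation gives
$$\|(I-WW^T)\mathbf x\|\le M/\lambda,\qquad(\hat\Sigma-R(\lambda)^{-1})W^T\mathbf x=0.$$
We have $\vartheta(\lambda)\ge\sigma_j-C\omega_j$. By (8), the component of $W^T\mathbf x$ outside the top $j$ eigenvectors of $\hat\Sigma$ has norm at most $2C\omega_j/\delta_j$. Thus
$$\operatorname{dist}(\tilde u_i,U_j)=O(\omega_j/\delta_j+M/\sigma_j).$$
Summing the squares over $i\le j$ finishes the proof. ∎

## APPENDIX A. PROOFS OF LEMMA 5 AND LEMMA 6

By rotation, assume that $U=V$ consists of the first $r$ coordinate vectors.

We use the standard genus bound for Wick pairings (see [6]). Expand the Gaussian expectation of a product of $s$ uncentered statistics, $p$ of which are paths. A pairing that connects all $s$ factors contributes a constant times a power of $N$, and this contribution is
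$$O(N^{1-s+p/2})\ \text{ if }p\ge1,\qquad O(N^{2-s})\ \text{ if }p=0.\tag{9}$$
In particular, it is $O(N^{1-s/2})$ when $s\ge2$.

To see this, write $x^T\hat G^iy=\operatorname{tr}(\hat G^iyx^T)$, so that each factor is a polygon and each path has one marked corner. A connected pairing with $e$ pairs glues the polygons into a closed surface with $v\le2+e-s$ vertices. An unmarked vertex contributes $N$. A marked vertex contributes a product of inner products of unit vectors. The normalization contributes $N^{p/2-e}$, and (9) follows.

*Proof of Lemma 5.* By the first fundamental theorem for the orthogonal group [14], invariant polynomials are spanned by complete contractions of copies of $X$. In such a contraction, each row index is joined to another row index or to a column of $U$, and similarly for column indices and $V$. The connected components are paths and cycles. This proves the first assertion.

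By (9), the covariances of the statistics converge and their higher cumulants tend to zero. This gives the Gaussian limit, with moments. Together with Lemma 10, applied to $G$ for any fixed $i$, it also gives the last assertion.

For nondegeneracy, fix a nontrivial linear combination of statistics, and let $i$ be its highest weight. By the Hermite expansion, its variance is at least the sum of the squared coefficients of its monomials of degree $i$.

Suppose that the combination contains a path statistic of weight $i$. Consider the walks of that statistic whose interior vertices are distinct and lie outside the supports of $U$ and $V$. They give at least $cN^{i-1}$ monomials. Each has coefficient at least $N^{(1-i)/2}$ in that statistic, zero in the other path statistics, and $O(N^{-i/2})$ in the cycle statistic. So the variance is bounded away from zero.

Otherwise, the only statistic of weight $i$ present is the cycle. It has at least $cN^i$ monomials with coefficient at least $N^{-i/2}$, and the same conclusion holds. ∎

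*Proof of Lemma 6.* Let $y_1,\dots,y_s$ be uncentered statistics. The quantity $\mathbb E[Z(\partial)^b(y_1\cdots y_s)(G)]$ is the sum over Wick pairings of $y_1\cdots y_sZ^b$ which have no pair inside $Z^b$. Splitting the pairings into connected components gives
$$\Lambda_\tau(y_1\cdots y_s)=\sum_\pi\prod_{I\in\pi}\chi_\tau(I),\qquad\chi_\tau(I)=\sum_{b\ge0}\frac{\tau^b}{b!}\chi^{(b)}(I).$$
Here $\pi$ ranges over the partitions of $\{1,\dots,s\}$, and $\chi^{(b)}(I)$ sums the allowed connected pairings of $(y_a)_{a\in I}$ with $b$ copies of $Z$. Only boundedly many $b$ occur.

The polynomial $Z$ is $\sqrt N$ times a fixed combination of path statistics. By (9), $\chi_\tau(I)-\chi_0(I)$ is $O(|\tau|\sqrt N)$ for a single path and $O(|\tau|)$ in all other cases. This proves (b) and the size bound in (a). Centered moments are given by the same formula without singleton blocks, and $\chi_0(I)=O(1)$ for $|I|\ge2$. This proves (c).

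Transposition preserves $Z$ and $\gamma$, and conjugates $m_i$ by $P\otimes I$. So the shift in the mean of $m_i$ has the form $P^i\otimes T_i$ with $T_i$ symmetric. Comparing degrees gives $T_i=0$ for $i\le\ell$, and
$$P^{\ell+1}\otimes T_{\ell+1}=\tau Z(\partial)m_{\ell+1}.$$
If $r=2$, changing the signs of the second row and the second column of $X$ negates $Z$ and preserves the diagonal entries of each block of $m_{\ell+1}$. Hence $T_{\ell+1}$ has zero diagonal. For both values of $r$, we conclude that $T_{\ell+1}=\kappa_0\tau H$.

Finally, $2Nr\kappa_0=Z(\partial)Z$. This is at least the sum of the squared coefficients of $Z$, which is at least $cN$ by the preceding proof. ∎

## APPENDIX B. PROOF OF LEMMA 7

On the Boolean cube, a law with small low degree Fourier coefficients is close to a $k$-wise independent law [1, 8]. We adapt this principle to our continuous variables. Let $\nu$ be the mixture. We regard a set $S$ of entries as a bipartite graph.

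**Step 1: marginals are nearly polynomial.** Put $Q=I-UU^T$ and $n=N-r$. Consider the event that all columns $E_j,E_{j'}$ satisfy
$$\|U^TE_j\|\le CN^{1/8},\qquad\big|\langle QE_j,QE_{j'}\rangle/n-\mathbf 1_{j=j'}\big|\le N^{-1/4}.\tag{10}$$
Its probability is at least $1-e^{-N^c}$. To see this, replace $E$ by $EO$, where $O$ is a uniform orthogonal matrix fixing $V$. Let $x$ be a unit vector with $\|V^Tx\|\le2N^{-3/8}$. The norm conditions on $E$ and concentration on the sphere give
$$\|QEOx\|=\sqrt N+O(N^{1/8}),\qquad\|U^TEOx\|=O(N^{1/8}),$$
except with probability $e^{-cN^{1/4}}$. By flatness, this applies to $x=e_j$ and $x=(e_j\pm e_{j'})/\sqrt2$, which yields (10).

Let $\nu_1$ be $\nu$ conditioned on (10). Its moments of degree at most $D$ differ from those of $\nu$ by less than any power of $1/N$. It remains invariant under left rotations fixing $U$.

Fix $k$ rows and $k$ columns. Let $U_0$ be the corresponding rows of $U$, and let $F$ be the corresponding columns of $E$. Given $E$, after a uniform left rotation fixing $U$, the $k\times k$ submatrix has the law of
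$$U_0U^TF+(I-U_0U_0^T)^{1/2}\,\Xi\,(F^TQF/n)^{1/2}.$$
Here $\Xi/\sqrt n$ is a $k\times k$ corner of a Haar orthogonal matrix of size $n$. The density of $\Xi$ is
$$c_n\det(I-y^Ty/n)^{(n-2k-1)/2}\quad\text{on }\|y\|\le\sqrt n,$$
with $c_n\to(2\pi)^{-k^2/2}$; see [4]. By (10) and flatness, the affine map applied to $\Xi$ differs from the identity by $O(N^{-1/4})$ in all its coefficients.

Let $\rho$ be the density of the submatrix, and let $\varphi$ be the standard Gaussian density. For Euclidean norm $|x|\le N^{1/16}$, the function $\log(\rho/\varphi)$ is a bounded constant plus $O(N^{-1/8})$. Expand the logarithm of the determinant, and then the exponential, to a sufficiently high fixed order. In this region we get $\rho/\varphi=q+O(N^{-2k})$, where $q$ is a polynomial with bounded coefficients and with degree bounded in terms of $k$ alone. **We choose $D\ge\ell+1$ to be at least this degree.**

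Outside the region, both $\rho$ and $|q|\varphi$ are at most $Ce^{-|x|^2/4}$. Hence, for all $x$,
$$|\rho(x)-q(x)\varphi(x)|\le CN^{-2k}\varphi(x)+Ce^{-N^c}e^{-|x|^2/8}.\tag{11}$$
An estimate of this form survives averaging over $F$ and integrating out coordinates. It therefore holds for the marginal of $\nu_1$ on every $S$ with $|S|\le k$.

Let $\mathrm{He}_\alpha$ be the monic multivariate Hermite polynomials, and write
$$\cosh(\tau Z(x))=\sum_\alpha c_\alpha x^\alpha.$$
By the definition of $\Lambda_{\pm\tau}$, we have $\int\mathrm{He}_\alpha\,d\nu=\alpha!\,c_\alpha$ for $|\alpha|\le D$. Integrating (11) against $\mathrm{He}_\alpha$ shows that the Hermite coefficients of $q$ are $c_\alpha+O(N^{-2k})$.

Now resample, independently, each entry of modulus greater than $\log N$ from the Gaussian law conditioned on having modulus greater than $\log N$. Call the resulting law $\nu_2$. By (11), the probability that any entry is resampled is smaller than any power of $1/N$.

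On densities relative to $\gamma$, resampling acts as the operator $\Pi$ which averages each coordinate over its tail. The Gaussian density on $[-\log N,\log N]$ and the tail probability are both at least $e^{-O(\log^2N)}$. So (11) shows that the marginal of $\nu_2$ on $S$ has relative density
$$\sum_{|\alpha|\le D,\ \operatorname{supp}\alpha\subseteq S}c_\alpha\,\Pi\mathrm{He}_\alpha+O(N^{-2k}\log^DN),$$
with a uniform error. For $S\ne\emptyset$, the top Hoeffding component of this density, which has mean zero in each coordinate of $S$, is therefore
$$f_S=\sum_{|\alpha|\le D,\ \operatorname{supp}\alpha=S}c_\alpha\,\Pi\mathrm{He}_\alpha+O(N^{-k-1}).$$

**Step 2: the components are small.** The polynomial $Z$ is a sum over walks of length $\ell+1$. A walk with endpoints $i,i'$ has coefficient at most $N^{-(\ell+1)/2}w_iw_{i'}$ in modulus.

If $\alpha\ne0$ and $c_\alpha\ne0$, then $S=\operatorname{supp}\alpha$ is a union of $b$ such walks, where $b\ge2$ is even and $|\alpha|=b(\ell+1)$. Hence $S$ has at most $b$ components. When $|S|\le2\ell$, its number of vertices satisfies
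$$v(S)\le|S|+b\le2\ell+b\le b(\ell+1).$$
This inequality is where the random sign and the value $k=2\ell$ are used.

Put $\bar x_e=1+\min\{|x_e|,\log N\}$. Only $O(1)$ tuples of walks produce a given $\alpha$, so
$$f_S(x)^2\le C\tau^4N^{-v(S)}\Big(\sum_{i\text{ vertex of }S}w_i^{4D}+\sum_{e\in S}\bar x_e^{4D}\Big)+CN^{-2k-2}.$$
Among the sets $S$ with $v$ vertices, a given vertex lies in $O(N^{v-1})$ and a given edge in $O(N^{v-2})$. By flatness,
$$\sum_{0<|S|\le k}f_S(x)^2\le C\tau^4+CN^{-2}\qquad\text{on }\Omega':=\Big\{\sum_e\bar x_e^{4D}\le C'N^2\Big\}.\tag{12}$$
For a suitable $C'$ and large $N$, Hoeffding's inequality shows that $\Omega'$ fails with $\gamma$-probability at most $e^{-N}$. This remains true after conditioning on any $k$ coordinates. Also $\|f_S\|_\infty\le N^C$.

**Step 3: exact correction.** Let $p$ be a sum of bounded functions, each depending on at most $k$ entries. Its Hoeffding components under $\gamma$ satisfy $\|p_S\|_1\le2^k\|p\|_1$, and
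$$\int p\,d\nu_2-\int p\,d\gamma=\sum_{0<|S|\le k}\int f_S\,p\,d\gamma.\tag{13}$$

Take independent $x,x'\sim\gamma$ and independent uniform signs $s_e$. Let $x^s_e=x_e$ if $s_e=1$, and $x^s_e=x'_e$ otherwise. The function $\psi(s)=p(x^s)$ has degree at most $k$ in $s$. Denote its Fourier coefficients by $\psi_S$.

For fixed $s$, the expectation $\mathbb E[f_S(x)p(x^s)]$ vanishes unless $s=1$ on $S$, in which case it equals $\int f_Sp\,d\gamma$. So the right side of (13) equals
$$\mathbb E\sum_S2^{|S|}f_S(x)\psi_S.$$
On the event $x\in\Omega'$, apply Cauchy–Schwarz, (12), and the inequality $\|\psi\|_2\le e^k\|\psi\|_1$ for degree $k$ polynomials on the cube [7, Theorem 9.22]. This part is at most $C(\tau^2+N^{-1})\|p\|_1$ in modulus. The remaining part is at most
$$N^{O(1)}\sum_{|S|\le k}\mathbb E\big[\mathbf 1_{x\notin\Omega'}\,|p_S(x^s)|\big]\le N^{O(1)}e^{-N}\|p\|_1 .$$

Thus (13) defines a functional of norm at most $\theta=C\tau^2+o(1)$ on a subspace of $L^1(\gamma)$. By the Hahn–Banach theorem, it equals $p\mapsto\int pg\,d\gamma$ for some $g$ with $\|g\|_\infty\le\theta$. The measure
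$$\nu_3=\frac{\nu_2+(\theta-g)\gamma}{1+\theta}$$
is nonnegative, and $\int p\,d\nu_3=\int p\,d\gamma$ for every $p$ as above. It is therefore a probability measure under which any $k$ entries are independent standard Gaussians.

Its distance from $\nu$ is at most $\theta+o(1)$. Finally, $\nu_3(\|E\|>3\sqrt N)$ is at most the resampling probability plus $2e^{-N/2}$, which is less than $1/N$. Hence $\nu_3\in\mathcal N_\ell$. ∎

## APPENDIX C. PROOF OF LEMMA 10

The expectation involves only moments of degree at most $2\ell$, so we may assume that the entries are independent. Expand $x^T\hat E^iy$ as a sum over walks, mark the endpoints, and group the walks by shape. In the sum over vertex labels, an unmarked vertex contributes $O(N)$. A vertex with one mark contributes $O(\sqrt N)$, and a vertex with two or more marks contributes at most $1$.

In the mean, every edge must occur at least twice. A shape thus has $v\le i/2+1$ vertices and contributes $O(N^{v-1})$. Equality holds exactly for trees traversed twice, which give $N^{i/2}\mu_i\langle x,y\rangle+O(N^{i/2-1})$. The other shapes give $O(N^{(i-1)/2})$.

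In the variance, the two walks must share an edge, and every edge must occur at least twice in total. Their union is connected and has $v\le i+1$ vertices. If $v\le i$, the four marks save a factor of at least $N$, and the contribution is $O(N^{i-1})$.

If $v=i+1$, the union is a tree with every edge used exactly twice. A shared edge is then used once by each walk, so neither walk is closed. No vertex carries three marks, and the marks save a factor $N^2$. The contribution is again $O(N^{i-1})$. ∎
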